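# Standard models of product-free Lambek grammars: completeness for non-empty rigid grammars, Π¹₁-hardness with two types per word

Claude

*Autonomous unpublished manuscript*

## Abstract

Foret and Le Nir (2002) show that strings are not generated by certain Lambek grammars by interpreting types as regular languages over the grammar's own alphabet. We ask which strings survive every such refutation, for product-free grammars with or without empty sequences.

For a rigid grammar that generates at least one sentence, exactly the generated strings survive. For arbitrary grammars over two or more letters, the sets of surviving strings are exactly the co-recursively enumerable languages of non-empty strings. If non-regular interpretations are admitted, they are exactly the Π¹₁ languages of non-empty strings. Both classes are reached with one division and types of order 2. With both divisions, two types per letter suffice when empty sequences are allowed, and three when they are not. Two suffice for Π¹₁-hardness in either case.

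## 1 Introduction

Foret and Le Nir (2002) proved that rigid Lambek grammars are not learnable from strings, using a chain of grammars with languages $c(b^*a^*)^n$. The main step is to show that these grammars generate nothing else. They interpret the primitive types as regular languages over $\{a,b,c\}$, so that each letter belongs to the interpretation of its type. A string outside the interpretation of the sentence type $S$ is then not generated.

We ask whether every non-sentence of a Lambek grammar can be refuted in this way. Call an interpretation over the alphabet of $G$ a *standard model* of $G$ if each letter belongs to each of its types. Let $\mathcal M(G)$ be the set of non-empty strings that belong to $S$ in all standard models. Define $\mathcal M_{\rm reg}(G)$ likewise, with regular models only. We prove the following for product-free grammars.

- If $G$ is rigid and its language $\mathcal L(G)$ is non-empty, then $\mathcal L(G)=\mathcal M(G)=\mathcal M_{\rm reg}(G)$. Neither hypothesis can be dropped.
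- Over any alphabet with at least two letters, the sets $\mathcal M(G)$ are exactly the $\Pi^1_1$ languages of non-empty strings, and the sets $\mathcal M_{\rm reg}(G)$ exactly the co-r.e. ones.
- Over such an alphabet, $\mathcal M(G)$ can be $\Pi^1_1$-complete for a 2-valued grammar with a non-empty language.

By contrast, $\mathcal L(G)$ is always context-free (Pentus, 1993).

The closest earlier work is that of Buszkowski (1982a), who compared categorial grammars with their associated systems of languages and proved the product-free calculus complete for language models. Completeness also holds for regular models (Buszkowski, 1982b) and, for arbitrary models, with products (Pentus, 1995). These theorems concern sequents, and their countermodels can spend unconstrained letters on hypotheses. In a standard model the lexicon may constrain every letter.

Undecidability is known for language models with extra operations. Kanovich, Kuznetsov and Scedrov (2020) obtain it with conjunction and the unit, and thereby separate regular from arbitrary models. Our types use only the divisions.

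Section 2 fixes the definitions. Section 3 treats rigid grammars, Section 4 grammars of order 2, and Section 5 reduces the number of types per letter. Section 6 collects the results.

## 2 Background

### 2.1 Categorial grammars

Let $V$ be a finite non-empty alphabet.

**Types.** Types are built from primitive types, including $S$, with $/$ and $\backslash$. The size $\|A\|$ is the number of occurrences of primitive types in $A$. The order is given by $o(p)=0$ and $o(A/B)=o(B\backslash A)=\max(o(A),o(B)+1)$. For $\Gamma=B_1,\dots,B_k$ we write
$$A/[\Gamma]=(\cdots(A/B_k)\cdots)/B_1,\qquad [\Gamma]\backslash A=B_k\backslash(\cdots(B_1\backslash A)\cdots).$$
Every type consists of a primitive *head* with left and right *arguments*.

**Derivations.** The symbol $\vdash$ denotes derivability in the calculus $L$ of Lambek (1958), or in its variant $L_\emptyset$ with empty sequences. Both admit cut. Statements apply to both unless we say otherwise.

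**Grammars.** A grammar $G$ is a finite set of assignments $c\mapsto A$ with $c\in V$. Its language $\mathcal L(G)$ consists of the strings $c_1\cdots c_n\in V^+$ such that $A_1,\dots,A_n\vdash S$ for some assignments $c_i\mapsto A_i$. It is *$k$-valued* if each letter has at most $k$ types, and *rigid* if it is 1-valued.

**Counts.** Put $\#_p\,p=1$, $\#_p\,q=0$ for primitive $q\ne p$, and $\#_p(A/B)=\#_p(B\backslash A)=\#_pA-\#_pB$. Counts and sizes extend additively to sequences. If $\Gamma\vdash A$ then $\#_p\Gamma=\#_pA$ (van Benthem, 1991).

### 2.2 Standard models

**Interpretation.** Let $W=V^+$ for $L$ and $W=V^*$ for $L_\emptyset$. An interpretation gives each primitive type a set $[\![p]\!]\subseteq W$, and is extended by
$$[\![A/B]\!]=\{x\in W: x[\![B]\!]\subseteq[\![A]\!]\},\qquad [\![B\backslash A]\!]=\{x\in W:[\![B]\!]x\subseteq[\![A]\!]\}.$$
Sequences denote concatenations, and the empty sequence $\Lambda$ denotes $\{\varepsilon\}$. Thus $x\in W$ belongs to $[\![A/[\Gamma]]\!]$ iff $x[\![\Gamma]\!]\subseteq[\![A]\!]$, and symmetrically for $[\Gamma]\backslash A$.

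An interpretation is *regular* if all the sets $[\![p]\!]$ are regular. All types then denote regular languages, effectively.

**Models of a grammar.** A *standard model* of $G$ is an interpretation with $c\in[\![A]\!]$ whenever $c\mapsto A$. Let $\mathcal M(G)$ be the set of $w\in V^+$ that lie in $[\![S]\!]$ in every standard model. Let $\mathcal M_{\rm reg}(G)$ be the corresponding set for regular standard models. By soundness,
$$\mathcal L(G)\subseteq\mathcal M(G)\subseteq\mathcal M_{\rm reg}(G).$$

**Note.** We exclude products because no letter lies in a concatenation of two subsets of $V^+$. A grammar with products may therefore have no standard model.

**Example 1.** If all types of $G$ have order at most 1, the three sets coincide. Given $w\notin\mathcal L(G)$, let $[\![p]\!]$ consist of the non-empty strings from which $G$ derives $p$, together with all strings longer than $w$. Since all arguments are primitive, this is a regular standard model, and it excludes $w$.

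### 2.3 Upper bounds

A language is $\Pi^1_1$ if it is defined by an arithmetical formula preceded by universal set quantifiers. Complements of such languages are $\Sigma^1_1$. Both classes are closed under number quantifiers. By Kleene's normal form (see Rogers, 1967), every $\Pi^1_1$ language $K$ has a recursive predicate $R$ such that
$$w\in K\iff\forall f\in\mathbb N^{\mathbb N}\ \exists n\ R(w,\langle f(0),\dots,f(n-1)\rangle).\tag{1}$$

Being a standard model of $G$ is an arithmetical property of finitely many sets, so $\mathcal M(G)$ is $\Pi^1_1$, uniformly in $G$. For sets given by finite automata the property is decidable, so $\mathcal M_{\rm reg}(G)$ is co-r.e.

## 3 Regular countermodels for rigid grammars

### 3.1 Construction overview

Let $G$ be rigid with $\mathcal L(G)\neq\emptyset$, and let $w\in V^+\setminus\mathcal L(G)$. We build a regular standard model that excludes $w$.

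We may assume that every letter $c$ has a type $\tau(c)$: by counts, giving a new primitive type to the untyped letters does not change the language. Write $\#$ for $\#_S$. A sentence has count 1, so some letter $a$ has $\#\tau(a)\ge1$. Assume for now that there is a second letter $b$.

**Notation.** Let $T$ consist of $S$ and the subtypes of the types $\tau(c)$. Put
$$\mu=\max_{A\in T}|\#A|\ge 1,\qquad \sigma=\|\tau(w)\|+1.$$
Choose distinct integers $n_A>(\sigma+4)\mu$ for $A\in T$, and let $g_A=ba^{n_A}b$. Put $\ell=\sigma\max_A|g_A|$, and choose a prime $N>\mu(\ell+1)$.

A *token* is a letter $c$, with type $\tau(c)$, or a string $g_A$, with type $A$. A *reading* of a string is a factorization of it into tokens. In counts, sizes and sequents, a reading stands for its sequence of types.

**Definition.** For $A\in T$ let
$$C(A)=\{x\in W: x\text{ has a reading }\Gamma\text{ with }\#\Gamma\equiv\#A \pmod N\},$$
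$$D(A)=\{x\in W: x\text{ has a reading }\Gamma\text{ with }\|\Gamma\|+\|A\|\le\sigma\text{ and }\Gamma\nvdash A\}.$$
Set $[\![p]\!]=C(p)\setminus D(p)$ for primitive $p\in T$, and $[\![p]\!]=W$ for the other primitive types.

A finite automaton can guess a reading and count modulo $N$, so $C(A)$ is regular. The strings of $D(A)$ have length at most $\ell$. Hence the interpretation is regular.

**Key points.** The string $g_A$ plays the part of a hypothesis $A$, as a new letter does in Buszkowski's canonical model. The difficulty is that $g_A$ can also be read letter by letter. Rigidity gives that reading the wrong count, and a finite automaton can detect this on the short strings where it matters. Retaining only finitely many underivable sequents is a familiar device from finite model proofs (Buszkowski, 1982b; Okada and Terui, 1999).

### 3.2 Corollaries

- Every non-sentence of a rigid grammar with a non-empty language has a finite-state refutation of the kind used by Foret and Le Nir.
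- No additional rule that is sound for the standard models of such a grammar, even an infinitary one, can enlarge its language.

### 3.3 Details of proofs

**Proposition 1 (Completeness).** *If $G$ is product-free and rigid and $\mathcal L(G)\ne\emptyset$, then $\mathcal L(G)=\mathcal M(G)=\mathcal M_{\rm reg}(G)$.*

**Lemma 1.** *Suppose that $x$ has a reading $\Gamma'$ with at most $\sigma$ tokens. If $\Gamma$ is a reading of $x$ and $\#\Gamma\equiv\#A\pmod N$ for some $A\in T$, then $\Gamma$ and $\Gamma'$ are the same factorization.*

*Proof.* A run of $a$'s made of letter tokens of $\Gamma'$ has length at most $\sigma$, which is less than every $n_B$. So every occurrence of a string $g_B$ in $x$ is a token of $\Gamma'$. Hence $\Gamma$ is obtained from $\Gamma'$ by breaking some tokens $g_B$ into letters.

Breaking $g_B$ increases the count by at least $n_B-3\mu>(\sigma+1)\mu$, while $\#\Gamma'-\#A\ge-(\sigma+1)\mu$. Also, $\Gamma$ has at most $|x|\le\ell$ tokens. If some token is broken, then
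$$0<\#\Gamma-\#A\le\mu\ell+\mu<N,$$
a contradiction. ∎

**Lemma 2.** *For every $A\in T$:*

1. $[\![A]\!]\subseteq C(A)\setminus D(A)$;
2. $[\![A]\!]$ *contains every token of type $A$, and every string of $C(A)$ longer than $\ell$.*

*Proof.* We use simultaneous induction on $A$.

**Proof of 1.** For primitive $A$ this is the definition. Let $A=A'/B$ and $x\in W$; the case of $\backslash$ is symmetric.

- Suppose $x\notin C(A)$. Since $\#\tau(a)$ is invertible modulo $N$, there is $j>\ell$ with $j\,\#\tau(a)\equiv\#B$. Then $a^j\in[\![B]\!]$ by part 2. Every token other than a letter begins and ends with $b$, so a reading of $xa^j$ is a reading of $x$ followed by $j$ letter tokens. Thus $xa^j\notin C(A')$. By induction $xa^j\notin[\![A']\!]$, and so $x\notin[\![A]\!]$.
- Suppose $x\in D(A)$, by the reading $\Gamma$. Then $\Gamma,B\nvdash A'$, and this sequent has the same total size. So $xg_B\in D(A')$. As $g_B\in[\![B]\!]$, again $x\notin[\![A]\!]$.

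**Proof of 2.** Let $p$ be the head of $A$. List its left arguments $B_1,\dots,B_j$ and right arguments $B_{j+1},\dots,B_k$ in the order that gives
$$B_1,\dots,B_j,A,B_{j+1},\dots,B_k\vdash p.$$
Let $z$ be one of the strings in part 2, and let $x_i\in[\![B_i]\!]$. We must show that $x=x_1\cdots x_j\,z\,x_{j+1}\cdots x_k$ lies in $[\![p]\!]$.

By part 1, each $x_i$ has a reading $\Gamma_i$ with $\#\Gamma_i\equiv\#B_i$. Take a reading of $z$ with count congruent to $\#A$, namely the one-token reading if $z$ is a token. Together these form a reading $\Gamma$ of $x$ with $\#\Gamma\equiv\#p$. So $x\in C(p)$.

If $|z|>\ell$, then $x\notin D(p)$ and we are done. Suppose that $z$ is a token and $x\in D(p)$. By Lemma 1 the reading that witnesses this is $\Gamma$. Hence
$$\|\Gamma_i\|+\|B_i\|\le\|\Gamma_i\|+\|A\|\le\|\Gamma\|\le\sigma.$$
Since $x_i\notin D(B_i)$, we get $\Gamma_i\vdash B_i$ for every $i$. By cut $\Gamma\vdash p$, a contradiction. ∎

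**Proof of Proposition 1.** Letters are tokens, so the interpretation is a standard model by Lemma 2. The letter-by-letter reading puts $w$ in $D(S)$, so $w\notin[\![S]\!]$.

It remains to treat $V=\{a\}$. If $a^n$ is generated then $n\,\#\tau(a)=1$, so $\mathcal L(G)=\{a\}$ and $\#\tau(a)=1$. For $n\ge2$ put
$$[\![p]\!]=\{a^j\in W:j\equiv\#p \pmod n\}.$$
By induction the same formula holds for all types. This is therefore a regular standard model, and it excludes $a^n$. ∎

**Example 2 (A sentence is needed).** Put $B=(S/S)/(S\backslash(S/S))$, and assign $S/B$ to every letter. This type has count 0, so $\mathcal L(G)=\emptyset$.

In a standard model $[\![S]\!]\subseteq[\![B]\!]$, so $c[\![S]\!]\subseteq[\![S]\!]$ for every letter $c$. As every string is made of letters, $[\![S/S]\!]=W$, and hence $[\![B]\!]=W$. Thus $\mathcal M(G)\supseteq VW$.

## 4 Grammars of order 2

From now on $V$ contains two distinct letters $a,b$.

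**Key points.** Example 2 reasons by induction over all strings. In the same way, if a lexicon forces $xzy\in[\![q]\!]$ for every $z\in[\![m]\!]$ and every string $y$, then it forces $x\in[\![q/[m,u]]\!]$, whatever $u$ denotes. This provides a universal quantifier over strings. We use it to say that every $y$ either fails to be a successor of the configuration $x$ or is itself terminating.

**Machines.** We use one-tape Turing machines, with configurations written $\alpha q\beta$. No step shortens this word. The machines are deterministic except for a *request* step at the right end of the written tape,
$$\alpha q_?\to\alpha q_!1^j\qquad(j\ge0\text{ arbitrary}).$$
This is countable nondeterminism, as in Apt and Plotkin (1986). Let $K\subseteq V^+$. We treat two cases together.

- *Case 1: $K$ is $\Pi^1_1$.* Take a machine that alternately tests the predicate $R$ of (1) and requests another number, halting when the test succeeds. Then $w\in K$ iff there is no infinite computation on $w$.
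- *Case 2: $K$ is co-r.e.* Take a machine without requests that runs a semi-decision procedure for $w\notin K$ while counting its steps on the tape. On success it enters a configuration that is its own successor. For $w\in K$ no configuration repeats. For $w\notin K$ the computation is infinite but visits finitely many configurations.

**Codes.** Let $h$ map the machine's symbols and two flags $\triangleright,\triangleleft$ injectively to strings in $\{ab,bb\}^+$ of one common length. A configuration $\kappa$ has a forward code $h(\triangleright\kappa)$ and a backward code $h(\triangleleft\kappa^R)$, where $\kappa^R$ is its reversal. Codes have length at least 2 and do not contain $aa$.

Write $w\,E_0\,y$ if $w\in V^+$ and $y$ is the backward code of the initial configuration on $w$. Write $x\,E_1\,y$ if $x$ and $y$ are codes, in opposite directions, of a configuration and one of its successors.

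Let $m$ be a new symbol. The languages $\{xmy:x\,E_i\,y\}$ are deterministic context-free, by the usual argument for computation histories. For $E_0$ this is immediate. For $E_1$, a pushdown automaton reading $x$ stores the successor configuration, with bounded delay and omitting any requested block $1^j$. It compares the result with $y$ by popping. The omitted block lies at one end of the configuration coded by $y$, and is scanned by the finite control.

Deterministic context-free languages are closed under complement (Hopcroft and Ullman, 1979). So, with one more symbol $F$, the languages
$$Q_{i,c}=\{xmy: x\in V^+,\ y\in V^*,\ \text{not } cx\,E_i\,y\}\ \cup\ V^+mF$$
are context-free for $i\in\{0,1\}$ and $c\in V$.

Each $Q_{i,c}$ has a context-free grammar whose rules have the form $X\to d\gamma$, where $d\in V$ and $\gamma$ consists of nonterminals and the symbols $m,F$. To obtain it, treat the blocks $dm$ and $dmF$ as single terminals (an inverse homomorphism), pass to Greibach normal form, and expand the blocks. Choose disjoint sets of nonterminals, and call the start symbols $q_{i,c}$.

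**Definition.** The primitive types of $G_K$ are the nonterminals and $m,u,S,F$. Put $P_0=S$ and $P_1=F$. The assignments are:

- (a) $d\mapsto X/[\gamma]$ for every rule $X\to d\gamma$;
- (b) $c\mapsto P_i/(q_{i,c}/[m,u])$ for all $c$ and $i$, except that we omit it for $i=0$ when $K\cap cV^+=\emptyset$;
- (c) $c\mapsto S$ for every letter $c\in K$.

These types use only $/$ and have order at most 2.

Call a model *saturated* if, for some $n\ge2$, it satisfies $V^*a^nV^*\subseteq[\![p]\!]$ for every primitive type $p$ of the grammar other than $m$ and $u$.

**Proposition 2 (Language description).** *In Case 1, $\mathcal M(G_K)=K$. In Case 2, $\mathcal M_{\rm reg}(G_K)=K$. Each $w\in V^+\setminus K$ is excluded by a saturated standard model, which is regular in Case 2.*

In strings that mix letters and primitive types, we let each letter denote itself.

**Lemma 3.** *In a standard model of $G_K$, let $x\in V^+$, $z\in[\![m]\!]$ and $y\in V^*$. If $xzy\notin[\![q_{i,c}]\!]$, then $cx\,E_i\,y$ and $y\notin[\![F]\!]$.*

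*Proof.* By (a) and induction on context-free derivations, $[\![\omega]\!]\subseteq[\![q_{i,c}]\!]$ for all $\omega\in Q_{i,c}$. Hence $xmy\notin Q_{i,c}$, which gives the first claim. The second follows from $xmF\in Q_{i,c}$. ∎

**Proof that strings of $K$ are not excluded.** One-letter strings are covered by (c). Let $w=cx\in K$ with $x\in V^+$, and suppose that $w\notin[\![S]\!]$ in some standard model.

By (b), $x\notin[\![q_{0,c}/[m,u]]\!]$. So $xzy_0\notin[\![q_{0,c}]\!]$ for some $z\in[\![m]\!]$ and some $y_0$. By Lemma 3, $w\,E_0\,y_0$ and $y_0\notin[\![F]\!]$.

Codes have length at least 2, so the argument repeats with $i=1$. We obtain codes $y_j=c_jx_j$, with $c_j\in V$, and strings $z_j\in[\![m]\!]$ such that
$$x_jz_jy_{j+1}\notin[\![q_{1,c_j}]\!],\qquad w\,E_0\,y_0\,E_1\,y_1\,E_1\cdots.$$
In Case 1 this is an infinite computation on $w$, a contradiction.

In Case 2 the $y_j$ are pairwise distinct. Suppose that the model is regular. Then there is an infinite set $I$ of indices on which $c_j$ is a fixed letter $d$ and $x_j$ leads to a fixed state of a deterministic automaton for $[\![q_{1,d}]\!]$. Fix $k\in I$. For every $j\in I$ we have $x_jz_ky_{k+1}\notin[\![q_{1,d}]\!]$, so $y_j\,E_1\,y_{k+1}$ by Lemma 3. But a configuration has only finitely many predecessors, a contradiction.

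**Proof that the other strings are excluded.** Fix $w\in V^+\setminus K$. We choose an integer $n\ge 2$ and sets $Y_0,Y_1,Z$ as follows.

- In Case 1, take $n=|w|+1$. Let $Y_i$ be the set of strings $x$ that do not contain $a^n$ and start an infinite sequence $x\,E_i\,y_0\,E_1\,y_1\cdots$. Let $Z=V^*a^{n+1}V^*$.
- In Case 2, let $Y_0=\{w\}$, and let $Y_1$ be the finite set of codes reachable from $w$. Take $n$ greater than the lengths of all these strings. Let $Z$ consist of $V^*a^{n+1}V^*$ and all strings longer than $3n+2$.

In both cases $w\in Y_0$ and $Y_0\cap K=\emptyset$. No string of $Y_0\cup Y_1$ contains $a^n$, and each string of $Y_i$ has an $E_i$-successor in $Y_1$. Put $g=ba^nb$ and define
$$[\![m]\!]=\{g\},\qquad[\![u]\!]=W,\qquad[\![P_i]\!]=W\setminus Y_i,\qquad[\![X]\!]=Z\cup\bigcup_{\omega}[\![\omega]\!],$$
where $\omega$ ranges over the strings over $V\cup\{m,F\}$ derivable from the nonterminal $X$.

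The assignments (a) hold because $V^*ZV^*\subseteq Z$. The assignments (c) hold because $Y_0\cap K=\emptyset$.

For (b), let $x\in W$ with $cx\in Y_i$, and choose $y\in Y_1$ with $cx\,E_i\,y$. It suffices to show that $xgy\notin[\![q_{i,c}]\!]$. This string is not in $Z$, and it contains exactly one occurrence of $g$. If it belonged to $[\![\omega]\!]$ with $\omega\in Q_{i,c}$, then either $\omega=xmy$, or $\omega=xmF$ and $y\in[\![F]\!]$. The first contradicts $cx\,E_i\,y$, and the second contradicts $y\in Y_1$.

So this is a standard model. It excludes $w$, and it is saturated with exponent $n+1$. In Case 2 each of its sets is finite or cofinite, so it is regular. ∎

## 5 Two types per letter

**Key points.** We merge all the types of a letter whose head is not $S$. Merging types in a way that preserves $\mathcal L(G)$ is due to Safiullin (2007); see also Kuznetsov (2017). Here we must preserve $\mathcal M(G)$, which calls for a different construction. Our merged type entails one chosen type by logic alone. As in Example 2, that type makes an auxiliary type $\top$ denote all of $W$, and the remaining types then follow.

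**Notation.** Let $G$ be $G_K$ with the extra assignments $c\mapsto t/t$ for all $c$, where $t$ is new. Every standard model of $G_K$ extends to $G$ by $[\![t]\!]=W$, so Proposition 2 also holds for $G$.

Let $\mathcal P$ consist of $t$, $F$ and the nonterminals. Take new primitive types $s$, $r$, and $r_p$ for $p\in\mathcal P$. Let $\theta$ be the substitution that replaces each $p\in\mathcal P$ by $s/r_p$, and put $\top=\theta(t/t)$.

Given sequences $\Gamma_0,\dots,\Gamma_k$, non-empty in the case of $L$, take a new primitive type $e$ and put
$$H_j=[\Gamma_j,r,\top]\backslash(e/\top)\quad(1\le j\le k),\qquad \Pi=r,\top,H_1,\dots,H_k,$$
$$H_0=[\Gamma_0,\Pi]\backslash e,\qquad J(\Gamma_0;\dots;\Gamma_k)=e/[\Pi,H_0].$$
Each use of $J$ has its own $e$.

**Lemma 4.** *Let $J=J(\Gamma_0;\dots;\Gamma_k)$ and $U=\bigcup_j[\![\Gamma_j]\!]$.*

1. $[\![\Gamma_0]\!]\subseteq[\![J]\!]$.
2. *If $[\![\top]\!]=W$, then $U\subseteq[\![J]\!]$.*
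3. *If moreover $[\![r]\!]=\{g\}$ with $g=ba^nb$, $n\ge1$, and $[\![e]\!]=UgV^*$, then $[\![J]\!]\subseteq U\cup V^*a^nV^*$.*

*Proof.* Part 1 follows from $[\![\Gamma_0,\Pi,H_0]\!]\subseteq[\![e]\!]$.

For part 2, let $j\ge1$. The sequences $\top,H_1,\dots,H_{j-1}$ and $H_{j+1},\dots,H_k,H_0$ are non-empty, so they denote subsets of $W=[\![\top]\!]$. Hence
$$[\![\Gamma_j,\Pi,H_0]\!]\subseteq[\![\Gamma_j,r,\top,H_j,\top]\!]\subseteq[\![e]\!].$$

In part 3, every $H_j$ denotes $W$, so $gb^{k+2}\in[\![\Pi,H_0]\!]$. Thus $x\in[\![J]\!]$ implies $xgb^{k+2}\in UgV^*$. If $x$ does not contain $a^n$, then $g$ occurs only once in this string, and $x\in U$. ∎

**Definition.** For a letter $c$, list its types in $G$ with head other than $S$ as $p_j/[\Delta_j]$, $0\le j\le k$, beginning with $t/t$. Put $\Gamma_j=\theta(\Delta_j),r_{p_j}$. The grammar $G'_K$ assigns to $c$:

- the type $s/J(\Gamma_0;\dots;\Gamma_k)$;
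- the $\theta$-images of its types with head $S$. There are at most two of these, $S$ and $S/B_c$, where $B_c=\theta(q_{0,c}/[m,u])$.

For $L_\emptyset$, if both $S$ and $S/B_c$ are present, we replace them by $S/J(B_c;\Lambda)$.

The type $B_c$ and the members of the $\Gamma_j$ have order at most 1. So $\top$, $H_j$ ($j\geq1$), $H_0$ and $J$ have orders at most 2, 3, 4 and 5, and $G'_K$ has order at most 6.

**Proposition 3 (Language description).** *In Case 1, $\mathcal M(G'_K)=K$. In Case 2, $\mathcal M_{\rm reg}(G'_K)=K$.*

**Proof that strings of $K$ are not excluded.** Take a standard model of $G'_K$. By Lemma 4(1), every letter $c$ satisfies $c[\![\theta(t),r_t]\!]\subseteq[\![s]\!]$, that is, $c[\![\theta(t)]\!]\subseteq[\![\theta(t)]\!]$. By induction on strings, $[\![\top]\!]=W$.

Lemma 4(2) now gives $c[\![\Gamma_j]\!]\subseteq[\![s]\!]$, that is, $c\in[\![\theta(p_j/[\Delta_j])]\!]$, for every $j$. Likewise, a letter of type $S/J(B_c;\Lambda)$ belongs to both $[\![S/B_c]\!]$ and $[\![S]\!]$.

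So $p\mapsto[\![\theta(p)]\!]$ is a standard model of $G$ with the same value at $S$. It is regular if the given model is. Proposition 2 therefore applies.

**Proof that the other strings are excluded.** Let $w\in V^+\setminus K$. Take the saturated model of $G$ that excludes $w$, with $[\![t]\!]=W$. Let $n$ be its saturation exponent, and put $Z=V^*a^nV^*$.

Choose distinct strings $z_p\in\{ba,bb\}^+$ of one common length, for $p\in\mathcal P$, and put
$$[\![r_p]\!]=\{z_p\},\qquad[\![s]\!]=Z\cup\bigcup_{p\in\mathcal P}[\![p]\!]z_p.$$
We have $xz_p\in Z$ iff $x\in Z$, and $Z\subseteq[\![p]\!]$. Hence $[\![s/r_p]\!]=[\![p]\!]$. So $\theta$ preserves the values of types, and in particular $[\![\top]\!]=W$.

Interpret $r$ and each $e$ as in Lemma 4(3). For every letter $c$ we have $cZ\subseteq[\![s]\!]$ and
$$c[\![\Gamma_j]\!]=c[\![\Delta_j]\!]z_{p_j}\subseteq[\![p_j]\!]z_{p_j}\subseteq[\![s]\!].$$
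By Lemma 4(3), $c$ belongs to its type with head $s$. The types $S/J(B_c;\Lambda)$ are checked in the same way, using $Z\subseteq[\![S]\!]$. The remaining assignments hold because $\theta$ preserves values.

This standard model of $G'_K$ excludes $w$, and it is regular in Case 2. ∎

## 6 Conclusion and remarks

### 6.1 The languages defined by standard models

Section 2.3 and Propositions 2 and 3 give the following.

**Proposition 4 (Characterization).** *Let $|V|\ge2$ and $K\subseteq V^+$. Then $K=\mathcal M(G)$ for some product-free grammar $G$ over $V$ iff $K$ is $\Pi^1_1$. Likewise, $K=\mathcal M_{\rm reg}(G)$ for some such $G$ iff $K$ is co-r.e. In each case $G$ can be chosen in either of two forms:*

1. *with one division and order at most 2;*
2. *with both divisions and order at most 6, 2-valued for $L_\emptyset$ and 3-valued for $L$. For $L$ it is also 2-valued if no one-letter string of $K$ is a proper prefix of another string of $K$.*

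**Note.** By Example 1, order 2 cannot be lowered to order 1.

Rigidity in Proposition 1 cannot be relaxed to 2-valuedness. Take $K=\{a\}\cup bK'$ with $K'$ a $\Pi^1_1$-complete language. For either calculus, $G'_K$ is 2-valued and generates $a$, and $\mathcal M(G'_K)$ is $\Pi^1_1$-complete.

### 6.2 Further remarks

**Recognizing when the method applies.** For each grammar of their chain, Foret and Le Nir find a single model in which $S$ denotes exactly the generated language. The existence of such a model, not necessarily regular, is highly undecidable.

**Proposition 5.** *Fix $V$ with $|V|\ge2$. For grammars with one division and order at most 2, each of the following properties is $\Sigma^1_1$-complete:*

1. $\mathcal M(G)=\mathcal L(G)$;
2. *some standard model of $G$ satisfies $[\![S]\!]\cap V^+=\mathcal L(G)$.*

*Proof.* Both properties are $\Sigma^1_1$, by Section 2.3 and the decidability of derivability.

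Let $O\subseteq\mathbb N$ be $\Pi^1_1$-complete. Let $K_j$ consist of all strings of length at least 3, together with $aa$ if $j\in O$. A Case 1 machine for $K_j$ can be computed from $j$. So can $G_{K_j}$, since all assignments (b) are present and there are none of kind (c). Form $G_j$ by also giving every letter the types $S/[v,v]$, $v$ and $v/v$, with $v$ new.

The count $\#_u$ is 1 on the types (b) and 0 on all the others. So no sentence uses a type (b). The counts $\#_S$ and $\#_v$ then force one letter of type $S/[v,v]$ and two of type $v$. Conversely, the added types generate every string of length at least 3. Thus $\mathcal L(G_j)$ is exactly the set of these strings.

If $j\in O$, then $aa\in\mathcal M(G_j)$ and both properties fail. If $j\notin O$, take the model built in Proposition 2 for $w=aa$. It has $n=3$, so $Y_0$ is the set of strings of length 1 or 2. With $[\![v]\!]=V^+$ it is a standard model of $G_j$ in which $[\![S]\!]\cap V^+=\mathcal L(G_j)$. So both properties hold. ∎

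**Future work.** We have not determined whether the two forms of Proposition 4 can be combined, or which sets $\mathcal M(G)$ arise from rigid grammars that generate no sentence.
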